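# Hierarchical Forecast Reconciliation on Networks: Almost-Linear Time for Every Separable Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts for the routes, links and facilities of a network must be reconciled so that route values add up to the values above them. Known methods that control the error in every series lose a polynomial factor, either in the size of the network or in its congestion, the largest number of routes through one series.

We show that neither factor is needed. Suppose there are $n$ series, each route enters at most $D$ of them, and an optimal reconciliation moves each route forecast by at most $R$. For every separable convex loss, including arbitrary weights and capacity limits, we compute a coherent forecast that lies within $\varepsilon$, in every series, of a vector of essentially optimal loss. The running time is almost linear in $nD(1+R\sqrt D/\varepsilon)$ on every network. For every fixed $p\in[2,\infty]$, we also obtain a $(1+\varepsilon)$-approximate $\ell_p$ reconciliation in time $n^{1+o(1)}D^{3/2}/\varepsilon$, with no assumption on $R$.

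The result holds for arbitrary real matrices. If the columns of $A$ have Euclidean norm at most one and $Ax\le b$ has a solution in $[-1,1]^m$, then we satisfy every inequality up to any constant additive error in almost-linear time, however large the row sums are.

## 1 Introduction

A delivery network is forecast at several levels at once. There is a forecast for each route, each link and each facility, and forecasts made separately do not add up. Reconciliation replaces them with nearby values that do. Retailers now face such problems with billions of series [4], so running times must stay close to the size of the input.

Sharma, Estella Aguerri and Guimarans [1] posed this task on a general network, with a general loss and capacity limits. They proposed that the structure of the network should make it much cheaper than the cubic-time linear algebra of minimum trace reconciliation (MinT) [3], and they looked to minimum-cost flow for the saving. However, their problem contains every sparse linear program with a 0/1 matrix (Section 3), so we seek the saving elsewhere.

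Their formulation has a useful asymmetry. A route touches a handful of series, while a hub may sum a million routes. The standard first-order methods pay for the second number. To get every series right to within one unit, their bounds require a number of passes polynomial in the load of the busiest hub.

We present `LevelRec`, which pays only for the first number. It alternates two operations. The first divides the aggregation matrix by $K$ at the price of about $K$ subproblems. The second discards all but about a $1/K$ fraction of the weakened matrix. The two factors cancel, so every level of the recursion has almost the same total cost. This gives the following results.

1. Every separable convex loss can be reconciled to a given additive tolerance in each series, with no dependence on topology or congestion (Theorem 1).
2. On networks with short routes, every fixed $\ell_p$ loss, $1\le p\le\infty$, has an almost-linear time approximation scheme (Theorem 3).
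3. For general linear inequalities, the largest row $\ell_1$ norm in Sherman's running time [9] can be replaced by the largest column $\ell_2$ norm (Corollary 1).
4. Coherent integer forecasts can be computed in time almost linear in the size of the aggregation matrix times $1+R$, for routes of any length (Corollary 2).

The algorithms are randomized and approximate. Their dependence on $1/\varepsilon$ is polynomial, and we make no experimental claims.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithm and the main theorem, and Section 5 derives consequences. Sections 6 and 7 give open questions and conclusions. The proofs are in Appendices A and B.

## 2 Background and Related Work

Least squares reconciliation goes back to Hyndman et al. [2], and MinT [3] weights it by an error covariance. Recent work treats very large instances [4] and robust losses [5].

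For networks, [1] states an $O(n^2\log n)$ bound through minimum-cost flow, and a $\log(1/\varepsilon)$ rate for a relaxed problem. We use neither statement. The first argument does not show how losses on individual paths become arc costs. The second treats projection onto coupled constraints as projection onto a box.

High accuracy is attainable in almost-linear time for single-commodity flow [6], and there are fast methods for sums of two-variable functions [7]. Two-commodity flow is already as hard as general linear programming [8].

For general matrices, the fastest methods at low accuracy are first-order. Consider $Ax\le b$ with a solution in $[-1,1]^m$, and let $M$ be the largest row $\ell_1$ norm. Sherman [9], improved by Jambulapati and Tian [10], reaches additive error $\varepsilon$ in time $\tilde O(\operatorname{nnz}(A)M/\varepsilon)$. For a 0/1 matrix with $n'\le m$ rows and $O(1)$ entries per column, Sidford and Tian [11] need $\tilde O(m+\sqrt{mn'}\,M/\varepsilon)$. This is at least of order $m\sqrt M/\varepsilon$. Accelerated coordinate descent [12] on the squared violation needs $\tilde O(m^{3/2}/\varepsilon)$.

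For these matrices we obtain $(m/\varepsilon)^{1+o(1)}$. One difference is that [9, 10, 11] keep $x$ exactly in the box, whereas we enforce bounds on $x$ up to $\varepsilon$, like any other constraint. Jain, Sah and Sawhney [13] solve linear programs in nearly linear time at the coarser accuracy needed for Spencer's theorem.

Our ingredients have the following sources.

- The primal-dual proximal method is from Nemirovski [14] and was applied to $\ell_\infty$ regression in [11]. Agarwal et al. [15] combine proximal steps with leverage score sampling.
- Recursive preconditioning follows Spielman and Teng [16]. Kyng et al. [17] give a nonlinear version for graphs.
- Our smoothed powers are those of Bubeck et al. [18].
- Sampling Bregman divergences by leverage scores at many scales is due to Jambulapati, Lee, Liu and Sidford [19], building on [20]. Their bound on the sample size is proportional to the dimension, which here can be as large as the input.
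- We compute scores with a chain of ridge parameters, as in [21], and correct gradients as in nonlinear multigrid [23].

The new step is to show that the nonlinear scores fall in proportion to the scaling of the matrix, under an invariant that both operations preserve.

## 3 Hierarchical Forecasting on Networks with Convex Losses

We follow the formulation of [1] at a single forecast horizon.

**Definition 1 (Flow Aggregation).** Let $G=(V,E)$ be a network with a list of $m$ paths, and let $n=|V|+|E|+m$. The flow aggregation matrix $S\in\{0,1\}^{n\times m}$ stacks the vertex-path incidence matrix, the edge-path incidence matrix and the identity. A forecast is *coherent* if it equals $Sx$ for some $x$. We write $s_j$ for column $j$, and $D=\max_j\operatorname{nnz}(s_j)$.

A path with $k$ edges has $\operatorname{nnz}(s_j)=2k+2$. Any 0/1 matrix without zero columns occurs as the vertex block of $S$: take its rows as vertices, and let path $j$ visit the support of column $j$ in increasing order. Thus short paths do not imply any single-commodity flow structure.

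**Definition 2 (Separable Loss, Relaxed Loss).** A separable convex loss is $L(u)=\sum_i f_i(u_i)$, where each $f_i:\mathbb R\to[0,\infty]$ is closed, convex and somewhere finite. Its relaxation is
$$L^\varepsilon(y)=\min\{L(u):\|u-y\|_\infty\le\varepsilon\}.$$

The base forecast $\hat y$ is absorbed into the $f_i$. Examples include absolute, Huber and pinball losses with arbitrary weights, and MinT with a diagonal covariance. Infinite values express capacities and non-negativity. MinT with a full covariance is not separable.

**Problem 1 (Relaxed Flow Reconciliation).** We are given $S$, $L$, a centre $\hat x\in\mathbb R^m$, radii $R_j>0$ and tolerances $\varepsilon,\xi>0$. Let
$$\mathrm{OPT}_R=\min\{L(Sx):|x_j-\hat x_j|\le R_j\text{ for all }j\}.$$
Given also a number $\Gamma\ge\max(\xi,\mathrm{OPT}_R)$, find $x$ with $L^\varepsilon(Sx)\le\mathrm{OPT}_R+\xi$.

The natural centre is the vector of base path forecasts. The output $Sx$ is exactly coherent, and it violates each hard bound by at most $\varepsilon$. If the bounds are first tightened by $\varepsilon$, it meets the original bounds exactly and competes with the solutions that have this margin.

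Real arithmetic, including powers, has unit cost. A unit-cost query to $f_i$ returns a subgradient. Where none exists, it returns $-\infty$ on the left of the domain and $+\infty$ on the right. We assume that $\log(\Gamma/\xi)$ is polynomial in the input size. "With high probability" means that the failure probability is any prescribed inverse polynomial.

## 4 Properties of the `LevelRec` Framework

**Algorithm 1.** `LevelRec`$(F,z,\ell)$, for a dual instance $F$, a starting point $z$ and a depth $\ell$.

1. Solve each row that meets no column as a one-dimensional problem, and remove it. If nothing remains, return.
2. Run the iteration of Lemma 1, which divides the matrix by $K$. Solve each instance that it poses by repeating the following steps $O(\log N)$ times.
   - If $\ell=\ell_0$, delete all columns. Otherwise keep the columns with large scores at the current point $z$, and sample the others at rate $1/K$.
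   - Add the linear correction of Lemma 5 to obtain $F'$.
   - Set $z\leftarrow$ `LevelRec`$(F',z,\ell+1)$.

We first state the main theorem, and then define the objects and parameters in the algorithm. The proofs are in Appendix A.

### 4.1 Computing Reconciled Forecasts

**Theorem 1 (Almost-Linear Reconciliation).** Fix $\delta>0$. For every real $n\times m$ matrix $S$ without zero columns, Problem 1 can be solved with high probability in time
$$O\big(W^{1+\delta}\log(2\Gamma/\xi)\big),\qquad W=n+\sum_{j=1}^m\operatorname{nnz}(s_j)\Big(1+\frac{R_j\|s_j\|_2}{\varepsilon}\Big).$$

For a flow aggregation matrix, $W=O(nD(1+\bar R\sqrt D/\varepsilon))$, where $\bar R$ is the average radius.

### 4.2 Dual Instances

Fix $p\in[2,\infty)$ and put $q=p/(p-1)$. Define conjugate even convex functions $\varphi$ and $\psi$ by $\varphi(0)=\psi(0)=0$ and
$$\varphi'(t)=\max(t,t^{p-1}),\qquad \psi'(t)=\min(t,t^{q-1})\qquad(t\ge0).$$
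Then $|t|^p/p\le\varphi(t)\le(1+|t|^p)/2$.

For a differentiable convex function $H$, its Bregman divergence is
$$B_H(z,w)=H(z)-H(w)-\langle\nabla H(w),z-w\rangle.$$
We abbreviate $B=B_\psi$. Constants in $O$, $\lesssim$ and $\asymp$ depend only on fixed exponents such as $p$ and $\delta$. The notation $\tilde O$ also hides fixed powers of logarithms.

**Definition 3 (Dual Instance).** An instance consists of a starting point $z^0\in\mathbb R^n$ and a function $F=H+g$, where
$$H(z)=\sum_i\psi(z_i)+\sum_j\mu_j\psi(a_j^\top z+c_j),\qquad g(z)=\sum_i g_i(z_i).$$
The $a_j$ are the columns of a matrix $A$, the *multiplicities* satisfy $\mu_j\ge1$, and each $g_i$ is closed, proper and convex. Since $H$ is strictly convex and superlinear, $F$ has a unique minimizer $z^*$. The *mass* of the instance is
$$\sum_i\big(1+\psi(z^0_i)\big)+\sum_j\mu_j+B_H(z^0,z^*).$$
To solve it to accuracy $\zeta$ is to find $z$ with $\|z-z^*\|_2\le\zeta$.

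We assume that one-dimensional problems $\min_t\psi(t)+ag_i(t)-bt$, with $a>0$, can be solved by bisection. Appendix A.6 verifies this for the instances we use.

**Theorem 2 (Dual Solver).** Fix $p$, $\delta$ and $c$. Suppose an instance has mass at most $Q$, and its columns satisfy
$$\|a_j\|_2\le\kappa,\qquad \operatorname{nnz}(a_j)\|a_j\|_2\le\kappa\lambda.$$
Put $N=\operatorname{nnz}(A)+(1+\lambda)Q$, and suppose $2\le\kappa\le N^c$. Then the instance can be solved to accuracy $N^{-c}$, with high probability, in time $O(\kappa N^{1+\delta})$.

### 4.3 Shrinking the Matrix

**Lemma 1 (Shrinking).** Let $\kappa\ge2$ and $0<\zeta<1$. Consider an instance of mass at most $Q$ whose columns have norm at most $\kappa$. Solving it to accuracy $\zeta$ reduces to $O(\kappa\log(2Q/\zeta))$ instances with matrix $A/\kappa$ and mass $O(Q)$. Each is built in linear time and needs only accuracy $\Omega(\zeta^2/(\kappa Q^2))$.

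### 4.4 Sampling the Columns

In this subsection $N$ is large, $K=N^{1/\ell_0}$ for a fixed integer $\ell_0\ge3$, and $N^{-O(1)}\le\zeta\le1$. The instance has mass at most $Q$ and satisfies
$$\|a_j\|_2\le1,\qquad \operatorname{nnz}(a_j)\|a_j\|_2\le\lambda,\qquad \operatorname{nnz}(A)+(1+\lambda)Q=O(N).$$

For a matrix $X$ with columns $X_j$, the *score* of column $j$ is
$$\tau_j(X)=X_j^\top(I+XX^\top)^{-1}X_j.$$
For a row $i$ and a column $j$ of the instance, put
$$\omega_i=(1+|z_i^0|)^{2-q},\qquad \omega_j=(1+|a_j^\top z^0+c_j|)^{2-q}.$$
Let $\iota$ range over both rows and columns, with $\mu_\iota=1$ for rows. For a height $h>0$, define
$$\sigma_\iota=\max\big\{(h\omega_\iota/\mu_\iota)^{1/2},\,(h/\mu_\iota)^{1/q}\big\},\qquad (M_h)_{ij}=\sigma_iA_{ij}/\sigma_j.\tag{1}$$
Thus $\sigma_\iota$ is the displacement at which term $\iota$ of $H$ has divergence about $h$.

**Lemma 2 (Few Important Columns).** For all $h>0$ and $r\ge1$,
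$$\sum_j\operatorname{nnz}(a_j)\,\tau_j(M_h/r)\lesssim\frac{\lambda Q\log N}{r}.$$

**Lemma 3 (Computing Scores).** With high probability, all scores $\tau_j(M_h)$ can be estimated within a constant factor in time $\tilde O(n+\operatorname{nnz}(A)+K^2\lambda Q)$.

Call $H'$ a *$\gamma$-approximation* of $H$ if
$$|B_{H'}(z,z^0)-B_H(z,z^0)|\le\gamma\big(B_H(z,z^0)+\zeta\big)\quad\text{whenever }B_H(z,z^0)\le N^2.\tag{2}$$

**Lemma 4 (Sampling).**

(a) Let $J$ be a set of columns with $\tau_j(M_h)\le K^{-8}$ for every power of two $h\in[\zeta/(2N^3),2N^2]$. Form $H'$ by keeping each column of $J$ independently with probability $1/K$, with its multiplicity multiplied by $K$. Leave the other columns unchanged. With high probability, $H'$ is an $O(K^{-1/4}\log N)$-approximation.

(b) If $\lambda Q\le1$, deleting all columns gives an $O(\lambda Q)$-approximation.

**Lemma 5 (Correction).** Let $H'$ be a $\gamma$-approximation with total multiplicity $O(Q)$, where $\gamma$ is below a sufficiently small constant. Put
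$$F'(z)=H'(z)+g(z)+\langle\nabla H(z^0)-\nabla H'(z^0),z\rangle.$$
Then $(F',z^0)$ has mass $O(Q)$, and its minimizer $z'$ satisfies
$$B_H(z',z^*)\lesssim\gamma\big(B_H(z^0,z^*)+\zeta\big).$$

## 5 Fast Approximations for Standard Losses and Constraints

We give three consequences of the framework. The proofs are in Appendix B.

### 5.1 Approximate Reconciliation under $\ell_p$ Losses

For a norm, the identity block of $S$ supplies the radius, and the guarantee becomes multiplicative.

**Theorem 3 ($\ell_p$ Reconciliation).** Fix $p\in[1,\infty]$ and $\delta>0$. Let $S$ be a flow aggregation matrix and let $n^{-O(1)}\le\varepsilon<1$. With high probability we can find $x$ with
$$\|Sx-\hat y\|_p\le(1+\varepsilon)\min_{x'}\|Sx'-\hat y\|_p.$$
The running time is $O(n^{1+\delta}D^{3/2}/\varepsilon)$ for $p\ge2$. It is $\tilde O(nD(D/\varepsilon)^{1/(p-1)})$ for $1<p<2$, and $\tilde O(nD^2/\varepsilon)$ for $p=1$.

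The new range is $p>2$. For $p\le2$, standard methods already avoid a dependence on congestion.

### 5.2 Capacity Limits and Linear Inequalities

**Corollary 1 (Linear Inequalities).** Fix $\delta>0$. Let $A$ have no zero rows or columns, and let its columns have Euclidean norm at most $\Lambda$. If $Ax\le b$ has a solution with $\|x\|_\infty\le R$, then with high probability we can find $x$ with $Ax\le b+\varepsilon\mathbf 1$ in time
$$O\big((\operatorname{nnz}(A)(1+\Lambda R/\varepsilon))^{1+\delta}\big).$$

This also implies Sherman's bound for such systems, including the exact box constraint, up to the exponent $1+\delta$ (Appendix B.2).

### 5.3 Integer Forecasts

**Corollary 2 (Integer Reconciliation).** Let $S$ be a flow aggregation matrix and let all radii equal $R$. With high probability we can find an integer vector $x$ with
$$L^{O(\sqrt D\log n)}(Sx)\le\mathrm{OPT}_R+\xi$$
in time $O\big((n+\operatorname{nnz}(S)(1+R))^{1+\delta}\log(2\Gamma/\xi)\big)$.

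### 5.4 Summary of Computational Requirements

The table assumes $D=O(1)$ and omits logarithmic factors. No entry depends on congestion, which may be of order $n$.

| Task | Time | Guarantee |
|---|---|---|
| Separable convex loss with capacities | $(n+n\bar R/\varepsilon)^{1+\delta}$ | tolerance $\varepsilon$ in every series |
| $\ell_p$ loss, $2\le p\le\infty$ | $n^{1+\delta}/\varepsilon$ | factor $1+\varepsilon$ |
| Integer forecasts | $(n+nR)^{1+\delta}$ | tolerance $O(\log n)$ in every series |

## 6 Future Research Directions

Three questions remain open.

First, we enforce bounds on paths only up to $\varepsilon$. Clipping them afterwards can move a hub by $\varepsilon$ times its congestion. Enforcing them exactly would require sampling one-sided dual terms, which Lemma 4 does not cover.

Second, Theorem 1 needs the radii in advance. A bound in terms of the unknown total adjustment $\|x^*-\hat x\|_1$ would allow a few badly wrong path forecasts at no extra cost.

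Third, our algorithm is static. The local updates sought in [1] would require maintaining the samples as forecasts change.

## 7 Conclusion

When routes are short and adjustments are bounded, reconciliation to a constant tolerance in every series takes almost-linear time. This holds on every network and for every separable convex loss. The speed comes from the small columns of the aggregation matrix, so the same theorem applies to grouped and cross-temporal hierarchies and to general systems of linear inequalities.

## Appendix A. Properties of the `LevelRec` Framework

Scalar functions act on vectors coordinatewise, and $\mu$ also denotes $\operatorname{diag}(\mu_j)$.

### A.1 Divergences

The following estimates are familiar from the study of the $p$-Laplacian [24].

For $-1<\beta\le0$, the mean of $(1+|t|)^\beta$ between $a$ and $b$ is $\asymp(1+|a|+|b|)^\beta$. The lower bound holds pointwise. For the upper bound, let $|a|\ge|b|$. If $|a-b|\le|a|/2$, it also holds pointwise. Otherwise, enlarge the range of integration to $[-|a|,|a|]$.

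Almost everywhere, $\psi''\le1$ and $\psi''(t)\asymp(1+|t|)^{q-2}$. Taking $\beta=q-2$ and integrating once more gives
$$B(b+t,b)\asymp t^2(1+|b|+|t|)^{q-2}\asymp\min\Big\{\frac{t^2}{(1+|b|)^{2-q}},\,|t|^q\Big\}.\tag{3}$$
Taking $\beta=(q-2)/2$ then shows that $B(a,b)\asymp(V(a)-V(b))^2$, where $V'(t)=(1+|t|)^{(q-2)/2}$. Hence
$$B(a,b)\asymp B(b,a),\qquad B(a,c)\lesssim B(a,b)+B(b,c),\tag{4}$$
and the same holds for $B_H$. Expanding the definitions gives
$$(\psi'(a)-\psi'(b))(a-c)=B(c,a)+B(a,b)-B(c,b).\tag{5}$$

Finally, $\psi(a)=B(a,0)$ and $(1+|a|)^{2-q}\le1+|a|\lesssim1+\psi(a)$. Suppose the mass is at most $Q$ and $\sum_iB(z_i,z_i^*)\lesssim Q$. Then (3) and (4) give
$$\sum_i\big(1+|z_i|+\psi(z_i)\big)\lesssim Q,\qquad \|z-z^*\|_2^2\lesssim Q\sum_iB(z_i,z_i^*).\tag{6}$$

### A.2 Shrinking the Matrix

*Proof of Lemma 1.* Put $\alpha=1/\kappa$, $t^0=A^\top z^0+c$ and $t^*=A^\top z^*+c$. Given $(z^k,t^k)$, define
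$$T_k(z)=(1-\alpha)t^k+\alpha(A^\top z+c),$$
$$F_k(z)=\sum_i\psi(z_i)+\sum_j\mu_j\psi(T_k(z)_j)+\alpha g(z)-(1-\alpha)\langle\psi'(z^k),z\rangle.$$
Then $(F_k,z^k)$ is an instance with matrix $\alpha A$. Let $z^{k+1}$ solve it to accuracy $\zeta'$, and set $t^{k+1}=T_k(z^{k+1})$. We track
$$P(z,t)=\sum_iB(z_i^*,z_i)+\sum_j\mu_jB(t_j,t_j^*).$$
Write $P_k=P(z^k,t^k)$. By (4), $P_0\lesssim Q$.

**Step 1: An exact step contracts.** Let $\bar z$ minimize $F_k$, and put $\bar t=T_k(\bar z)$. The optimality conditions for $F_k$ and $F$ are
$$\psi'(\bar z)-(1-\alpha)\psi'(z^k)+\alpha A\mu\psi'(\bar t)\in-\alpha\,\partial g(\bar z),$$
$$\alpha\psi'(z^*)+\alpha A\mu\psi'(t^*)\in-\alpha\,\partial g(z^*).$$
Subtract them and pair the result with $\bar z-z^*$. Since $\partial g$ is monotone and $\alpha A^\top(\bar z-z^*)=\bar t-(1-\alpha)t^k-\alpha t^*$, we obtain
$$\begin{aligned}0\ge{}&(1-\alpha)\Big[\langle\psi'(\bar z)-\psi'(z^k),\bar z-z^*\rangle+\langle\mu(\psi'(\bar t)-\psi'(t^*)),\bar t-t^k\rangle\Big]\\&+\alpha\Big[\langle\psi'(\bar z)-\psi'(z^*),\bar z-z^*\rangle+\langle\mu(\psi'(\bar t)-\psi'(t^*)),\bar t-t^*\rangle\Big].\end{aligned}$$
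By (5), the first bracket is at least $P(\bar z,\bar t)-P_k$, and the second is at least $P(\bar z,\bar t)$. Hence $P(\bar z,\bar t)\le(1-\alpha)P_k$.

**Step 2: Inexact steps.** Suppose $P_k\le P_0+1$. Every coordinate of $(z^{k+1},t^{k+1})$ is within $\zeta'\le1$ of $(\bar z,\bar t)$, because $\alpha\|a_j\|_2\le1$. We have
$$|\partial_aB(z_i^*,a)|\le|a-z_i^*|,\qquad |\partial_aB(a,t_j^*)|=|\psi'(a)-\psi'(t_j^*)|.$$
Since $\psi'$ is 1-Lipschitz, $|\psi'(\bar t_j)-\psi'(t^*_j)|^2\le2B(\bar t_j,t_j^*)$. Together with (6), this shows that $\|\nabla P\|_1\lesssim Q$ on the segment between the two points. Therefore
$$P_{k+1}\le(1-\alpha)P_k+O(Q\zeta').$$
Take $\zeta'$ to be a small constant times $\zeta^2/(\kappa Q^2)$. By induction, $P_k\le P_0+1$ and $P_k\le(1-\alpha)^kP_0+O(\kappa Q\zeta')$. By (6), $O(\kappa\log(2Q/\zeta))$ steps give accuracy $\zeta$.

**Step 3: The mass stays bounded.** The first part of the mass of $(F_k,z^k)$ is $O(Q)$ by (6), and the multiplicities are unchanged. The last part is
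$$\sum_iB(z_i^k,\bar z_i)+\sum_j\mu_jB\big(T_k(z^k)_j,\bar t_j\big).$$
We have $T_0(z^0)=t^0$. For $k\ge1$, the identity $t^k=T_{k-1}(z^k)$ gives
$$T_k(z^k)=t^k+(1-\alpha)(t^k-t^{k-1}).$$
So (3) implies $B(T_k(z^k)_j,t_j^k)\lesssim B(t_j^{k-1},t_j^k)$. By (4), the last part of the mass is $\lesssim P_{k-1}+P_k+P(\bar z,\bar t)\lesssim Q$, where $P_{-1}=0$. ∎

### A.3 Scores

*Proof of Lemma 2.* Let $d(X)=\sum_j\tau_j(X)$. This equals $\sum s^2/(1+s^2)$ over the singular values $s$ of $X$, so $d(X)=d(X^\top)$. Deleting columns does not decrease the remaining scores. Hence $d$ is subadditive over a partition of the columns, and by transposition over a partition of the rows. Also $\tau_j(X)\le\min(1,\|X_j\|_2^2)$.

Fix $b\ge0$, and let $X$ consist of the columns of $M_h/r$ with $2^b\le\operatorname{nnz}(a_j)<2^{b+1}$. For these columns,
$$\|a_j\|_2/r\le\rho:=\min(1,\lambda2^{-b})/r\le1.$$
Split the rows of $X$ into $X'$, where $\sigma_i=(h\omega_i)^{1/2}$, and $X''$, where $\sigma_i=h^{1/q}$.

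For $X'$, use $\sigma_j\ge(h/\mu_j)^{1/2}$ and bound the score of each row by its norm. The Cauchy–Schwarz inequality and $\sum_i\omega_i\lesssim Q$ give
$$d(X')\le\sum_i\Big(\omega_i\sum_j\mu_jA_{ij}^2/r^2\Big)^{1/2}\le\Big(\sum_i\omega_i\Big)^{1/2}\Big(\rho^2\sum_j\mu_j\Big)^{1/2}\lesssim\rho Q.$$

For $X''$, use $\sigma_j\ge(h/\mu_j)^{1/q}$. Column $j$ then has norm at most $\mu_j^{1/q}\rho$. Since $\min(1,s^2)\le s^q$,
$$d(X'')\le\sum_j\mu_j\rho^q\le\rho Q.$$

These columns therefore contribute $O(2^b\rho Q)=O(\lambda Q/r)$ to the sum in the lemma. There are $O(\log N)$ values of $b$. ∎

*Proof of Lemma 3.* Write $Y\approx_aY'$ for $Y'/a\preceq Y\preceq aY'$. We use two standard facts.

- *Sampling* [22]. Keep each column of $X$ independently with probability at least $\min(1,C\tau_j(X)\log N)$, and divide it by the square root of that probability. With high probability the result $\tilde X$ satisfies $I+\tilde X\tilde X^\top\approx_2I+XX^\top$.
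- *Chebyshev iteration* [16]. If $Y$ and $P$ are positive definite and $P^{-1}/C\preceq Y\preceq CK^2P^{-1}$, then $O(K)$ applications of each implement a symmetric linear operator $P'\approx_2Y^{-1}$.

Let $\nu=O(\lambda Q\log N)$ be such that the bound of Lemma 2 is $\nu/r$. Put $X^{(k)}=M_h/K^k$ and $Y_k=I+X^{(k)}X^{(k)\top}$. Then $Y_{k+1}\preceq Y_k\preceq K^2Y_{k+1}$.

Let $k_0=O(1)$ be the least $k\ge0$ with $K^k\ge2\nu$. Then $d(X^{(k_0)})\le1/2$, so $Y_{k_0}\approx_2I$. We construct operators $P_k\approx_4Y_k^{-1}$ in decreasing order of $k$, starting from $P_{k_0}=I$.

Given $P_k$, the score $\tau_j(X^{(k)})$ is within a constant factor of
$$\big\|[\,I\ \ X^{(k)}\,]^\top P_kX^{(k)}_j\big\|_2^2.$$
A Gaussian sketch estimates all these norms with $O(\log N)$ applications of $P_k$ and $\tilde O(n+\operatorname{nnz}(A))$ further work.

Since $\tau_j(X^{(k)})\le K^2\tau_j(X^{(k+1)})$, the estimates at level $k+1$ give sampling probabilities for level $k$. By Lemma 2, the sample has $\tilde O(\nu K^{1-k})$ nonzeros in expectation. Repeat the sampling until its size is at most twice this bound. We obtain $\tilde Y_k\approx_2Y_k$, and define $P_k$ by Chebyshev iteration for $\tilde Y_k$ with preconditioner $P_{k+1}$.

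Only $\tilde O(\nu K^{1-k})$ rows meet the samples at levels $k$ and above. Both $\tilde Y_k$ and $P_{k+1}$ are block diagonal and equal the identity off these rows. We iterate on these rows only, and let $P_k$ be the identity elsewhere. The cost $C_k$ of applying its nontrivial block satisfies
$$C_k\le O(K)\big(C_{k+1}+\tilde O(\nu K^{1-k})\big),\qquad C_{k_0}=0.$$
Hence $C_k=\tilde O(\nu K^{2-k})$. Estimating the scores with $P_0$ finishes the proof. ∎

### A.4 Sampling the Columns

Write $z=z^0+\Delta$. For a row $\iota$, let $a_\iota$ be the corresponding unit vector. Then
$$B_H(z,z^0)=\sum_\iota d_\iota(a_\iota^\top\Delta),$$
where each $d_\iota$ is convex. By (3), $d_\iota(t)\asymp\mu_\iota\min(t^2/\omega_\iota,|t|^q)$. With (1), this gives
$$h\min(v^2,|v|)\lesssim d_\iota(\sigma_\iota v)\lesssim h\max(v^2,|v|).\tag{7}$$

*Proof of Lemma 4(a).* The error in (2) is $\sum_{j\in J}\chi_jd_j(a_j^\top\Delta)$, where the $\chi_j\in\{-1,K-1\}$ are independent with mean zero.

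Fix a power of two $E\in[\zeta,2N^2]$. It suffices to bound the error by $O(EK^{-1/4}\log N)$ simultaneously for all $\Delta$ with $B_H(z,z^0)\le E$. A union bound over $E$ then gives (2).

**Step 1: Slicing.** Let $h_0$ be the largest power of two that is at most $E/N^3$. Write
$$d_j=\min(d_j,h_0)+\sum_h\big(\min(d_j,2h)-\min(d_j,h)\big),$$
where $h$ runs over the $O(\log N)$ powers of two in $[h_0,E)$. The first terms contribute $O(KNh_0)=O(E/K)$ to the error.

Fix $h$. Put $k=E/h\le2N^3$ and $v_\iota=a_\iota^\top\Delta/\sigma_\iota$. By (7),
$$\sum_\iota\min(v_\iota^2,|v_\iota|)\le Ck.\tag{8}$$
Let $\beta_j(v_j)\in[0,h]$ be the slice of $d_j$ at height $h$. By (7), it vanishes for $|v_j|\le c_0$ and equals $h$ for $|v_j|\ge C_0$, for suitable positive constants. A non-negative convex function that is $O(h)$ on $[-C_0-1,C_0+1]$ is $O(h)$-Lipschitz on $[-C_0,C_0]$. So $\beta_j$ is $O(h)$-Lipschitz.

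**Step 2: A short description of $v$.** The vector $v$ lies in the subspace $\{(w,M_h^\top w):w\in\mathbb R^n\}$. Let $\pi_j$ be the orthogonal projection onto this subspace of the unit vector of column $j$. Then $v_j=\langle\pi_j,v\rangle$, and $\|\pi_j\|_2^2=\tau_j(M_h)\le K^{-8}$ for $j\in J$.

By (8), at most $Ck/K^2$ coordinates of $v$ exceed $K^2$ in absolute value, and each is at most $Ck$. Let $w$ contain these coordinates, rounded to integers, and zeros elsewhere. Then $\|v-w\|_2^2\le CK^2k$.

While some $j\in J$ has $|\langle\pi_j,v-w\rangle|>K^{-2}$, add $\pm K^6\pi_j$ to $w$, using the sign of that inner product. As in the perceptron algorithm, each step reduces $\|v-w\|_2^2$ by at least $2K^4-K^4=K^4$. So there are at most $Ck/K^2$ steps.

At the end, $\tilde v_j=\langle\pi_j,w\rangle$ satisfies $|\tilde v_j-v_j|\le K^{-2}$ on $J$. The vector $\tilde v$ is determined by a word of length at most $2Ck/K^2$ over an alphabet of size $N^{O(1)}$.

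**Step 3: Replacing $v$ by $\tilde v$.** By (8), only $O(k)$ indices have $|v_j|\ge c_0/2$. At all other indices, $\beta_j(v_j)=\beta_j(\tilde v_j)=0$. Thus, for every outcome of the sampling,
$$\sum_{j\in J}|\chi_j|\,|\beta_j(v_j)-\beta_j(\tilde v_j)|\lesssim K\cdot k\cdot hK^{-2}=E/K.$$

**Step 4: Union bound.** If $k<K^2/(2C)$, the word is empty, so $\tilde v=0$ and every $\beta_j(\tilde v_j)$ vanishes. Otherwise there are at most $\exp(O(kK^{-2}\log N))$ possible vectors $\tilde v$.

For each of them, $\sum_j\chi_j\beta_j(\tilde v_j)$ has $O(k)$ nonzero terms. Each term is bounded by $Kh$ and has variance at most $Kh^2$. By Bernstein's inequality, the sum exceeds $K^{-1/4}E$ in absolute value with probability at most $2\exp(-\Omega(kK^{-3/2}))$.

Since $\sqrt K\gg\log N$ and $k\gtrsim K^2$, the total failure probability is $\exp(-\Omega(\sqrt K))$. Summing over $h$ proves (a). ∎

*Proof of Lemma 4(b).* Let $E=\sum_id_i(\Delta_i)$, summed over rows. Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ holds the coordinates with $\Delta_i^2/\omega_i\le|\Delta_i|^q$. Then
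$$\|\Delta'\|_2^2\lesssim QE,\qquad \|\Delta''\|_2^q\le\|\Delta''\|_q^q\lesssim E.$$
Since $\|a_j\|_2\le\lambda\le1$ and $d_j(t)\lesssim\mu_j\min(t^2,|t|^q)$,
$$\sum_jd_j(a_j^\top\Delta)\lesssim Q\big(\lambda^2QE+\lambda^qE\big)\lesssim\lambda Q\,E.\qquad∎$$

*Proof of Lemma 5.* Up to an additive constant, $F'$ equals $F+e$, where $e(z)=B_{H'}(z,z^0)-B_H(z,z^0)$.

Let $z$ lie on the segment from $z^*$ to $z'$. Convexity gives $F'(z)\le F'(z^*)$. Optimality of $z^*$ gives $F(z)-F(z^*)\ge B_H(z,z^*)$. If $B_H(z,z^0)\le N^2$, then (2) and (4) yield
$$B_H(z,z^*)\le|e(z)|+|e(z^*)|\lesssim\gamma\big(B_H(z,z^*)+B_H(z^0,z^*)+\zeta\big).$$
For small $\gamma$, the first term on the right is absorbed. This proves the claimed bound at $z$, and by (4) it gives $B_H(z,z^0)\lesssim Q=O(N)$.

The continuous function $B_H(\cdot,z^0)$ starts at $O(N)$, so it cannot reach $N^2$ on the segment. Both bounds therefore hold at $z'$. Finally, (2) and (4) give $B_{H'}(z^0,z')\lesssim Q$, which bounds the mass. ∎

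### A.5 The Recursion

*Proof of Theorem 2.* We may increase $N$ beyond any fixed constant. One application of Lemma 1 leaves $\tilde O(\kappa)$ instances of mass $O(Q)$, with $\|a_j\|_2\le1$ and $\operatorname{nnz}(a_j)\|a_j\|_2\le\lambda$. We solve each by Algorithm 1, starting at depth $0$, with $K=N^{1/\ell_0}$ and $\ell_0>\max(3,9/\delta)$.

**Step 1: The samples.** At depth $\ell$, the instances posed by Lemma 1 satisfy the assumptions of Section 4.4 with $\lambda/K^{\ell+1}$ in place of $\lambda$.

For $\ell<\ell_0$, estimate the scores at the $O(\log N)$ heights of Lemma 4(a). Let $J$ consist of the columns whose estimates certify that all these scores are at most $K^{-8}$. Every other column has some score $\Omega(K^{-8})$. By Lemma 2, those columns have $\tilde O(K^8N/K^{\ell+1})$ nonzeros in total.

Sample $J$ repeatedly until the number of sampled nonzeros and the sampled multiplicity are both at most four times their expectations. Each trial succeeds with probability at least $1/2$. With high probability, $O(\log N)$ trials suffice and all of them satisfy Lemma 4(a).

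For $\ell=\ell_0$, we have $\lambda Q/K^{\ell_0+1}\le1/K$, so Lemma 4(b) applies. In both cases $\gamma=o(1)$.

**Step 2: Correctness.** Let $z$ be the current point in a subproblem with minimizer $z^*$. Suppose the recursive call returns $z^+$ with $\|z^+-z'\|_2\le\zeta'$. Since $\psi''\le1$, we have $B_H(z^+,z')\lesssim Q\zeta'^2$. For a small enough $\zeta'=N^{-O(1)}$, Lemma 5 and (4) give
$$B_H(z^+,z^*)\le\tfrac12\big(B_H(z,z^*)+\zeta\big).$$
By (6), every starting point in the loop has mass $O(Q)$, with a constant independent of the number of rounds. After $O(\log N)$ rounds, $\|z-z^*\|_2^2\lesssim Q\zeta$. We choose $\zeta=N^{-O(1)}$ so that this meets the accuracy required by Lemma 1.

Each level increases the mass, and the exponent of the required accuracy, by at most a constant factor. The depth is fixed. So all masses are $O(Q)$, and all accuracies are inverse polynomials. The one-dimensional minimizers have magnitude $O(Q)$, so each takes $O(\log N)$ bisection steps. A union bound covers the polynomially many random steps.

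**Step 3: Cost.** Let $Z_\ell$ bound the number of nonzeros at depth $\ell\le\ell_0$. Then $Z_0\le N$ and
$$Z_{\ell+1}\le4Z_\ell/K+\tilde O(K^8N/K^{\ell+1}).$$
Hence $Z_\ell=\tilde O(K^8N/K^\ell)$.

After line 1 of the algorithm, a call has at most $Z_\ell$ rows. Charge line 1 of each recursive call to its parent. By Lemma 3, a call at depth $\ell$ then costs
$$\tilde O(K)\cdot\tilde O\big(Z_\ell+K^2N/K^{\ell+1}\big)=\tilde O(K^9N/K^\ell),$$
apart from its recursive calls. There are $\tilde O(K^\ell)$ calls at depth $\ell$. So each level costs $\tilde O(K^9N)$, and the total over all instances is $O(\kappa N^{1+\delta})$. ∎

### A.6 Computing Reconciled Forecasts

**Lemma 6 (Penalty).** Let $\mu_j\ge1$ and $\eta>0$. Put $Q=n+\sum_j\mu_j$ and $a_j=\eta s_j/\mu_j$, and suppose these columns satisfy the hypotheses of Theorem 2. Let
$$\mathrm{OPT}_\varphi=\min\Big\{L(Sx):\sum_j\mu_j\varphi(x_j)\le Q\Big\},\qquad \Gamma\ge\max(\xi,\mathrm{OPT}_\varphi).$$
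Then $O(\log(2\Gamma/\xi))$ applications of Theorem 2, with mass $O(Q)$, give a vector $x$ for which some $u$ satisfies
$$\|Sx-u\|_p\lesssim Q^{1/p}/\eta,\qquad L(u)\le\mathrm{OPT}_\varphi+\xi.$$

*Proof.* For $\theta>0$, consider minimizing $\theta L(u)+\Phi(x,u)$, where
$$\Phi(x,u)=\sum_i\varphi\big(\eta(u-Sx)_i\big)+\sum_j\mu_j\varphi(x_j).$$

**Step 1: Duality.** Take the instance with $c=0$, $z^0=0$ and
$$g_i(t)=\sup_w\big(-\eta tw-\theta f_i(w)\big).$$
From its minimizer define $x^*=\psi'(A^\top z^*)$ and $u^*=Sx^*+\psi'(z^*)/\eta$. Then $\nabla H(z^*)=\eta u^*$, so $-\eta u^*\in\partial g(z^*)$. By conjugacy, $-\eta z^*\in\theta\,\partial L(u^*)$. Also
$$\varphi'(\eta(u^*-Sx^*))=z^*,\qquad \mu_j\varphi'(x_j^*)=\eta s_j^\top z^*.$$
These are the optimality conditions for $(x^*,u^*)$.

Write $\Phi_\theta=\Phi(x^*,u^*)$. Since $\varphi(\psi'(t))=B(0,t)$, the mass of the instance is exactly $Q+\Phi_\theta$. Comparison with a point attaining $\mathrm{OPT}_\varphi$ gives
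$$\theta L(u^*)+\Phi_\theta\le\theta\,\mathrm{OPT}_\varphi+Q.\tag{9}$$

A number $t$ minimizes $\psi(t)+ag_i(t)-bt$ exactly when
$$0\in\eta t+\theta\,\partial f_i\Big(\frac{\psi'(t)-b}{a\eta}\Big).$$
The right side is strictly increasing in $t$. So one query to $f_i$ implements a bisection step.

**Step 2: Doubling $\theta$.** Use the coordinates $w=(\eta(u-Sx),x)$, in which $\Phi$ is separable and $L$ is convex. Let $w_1$ and $w_2$ be the minimizers for $\theta$ and $2\theta$. Since $-\nabla\Phi(w_1)$ is a subgradient of $\theta L$ at $w_1$,
$$\Phi(w_2)\le\Phi(w_1)+2\theta\big(L(w_1)-L(w_2)\big)\le\Phi(w_1)+2\langle\nabla\Phi(w_1),w_2-w_1\rangle.$$
We have $\langle\nabla\Phi(w_1),w_1\rangle\ge0$. Young's inequality gives
$$2ab\le\psi(4a)+\varphi(b/2)\le16\psi(a)+\varphi(b)/2.$$
Moreover $\psi(\varphi'(t))\asymp\varphi(t)$ by (4). Applying these facts coordinatewise yields $\Phi_{2\theta}\lesssim\Phi_\theta$.

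**Step 3: The search.** Start at $\theta=Q/\Gamma$, where (9) gives $\Phi_\theta\le2Q$. Solve each instance accurately enough to compute $\Phi_\theta$ within $1$, and to compute $x$ with $\eta\|S(x-x^*)\|_2\le1$. Inverse polynomial accuracy suffices.

Stop if the computed value is at least $2Q$, or if $\theta\ge Q/\xi$. Otherwise double $\theta$. By Step 2, every instance encountered has mass $O(Q)$.

At the end, either $\Phi_\theta\ge Q$ or $Q/\theta\le\xi$. In both cases (9) gives $L(u^*)\le\mathrm{OPT}_\varphi+\xi$. Finally, $\eta^p\|u^*-Sx^*\|_p^p\le p\,\Phi_\theta\lesssim Q$. Take $u=u^*$. ∎

*Proof of Theorem 1.* Translate the loss so that $\hat x=0$, and multiply column $j$ by $R_j$. The comparison set becomes $[-1,1]^m$. Take $p=\max(2,2/\delta)$ and
$$\mu_j=\operatorname{nnz}(s_j)\big(1+R_j\|s_j\|_2/\varepsilon\big),\qquad \eta=CW^{1/p}/\varepsilon,$$
where $s_j$ denotes the original column. Then $Q=W$ and $\mathrm{OPT}_\varphi\le\mathrm{OPT}_R$.

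The columns $a_j=\eta R_js_j/\mu_j$ satisfy $\operatorname{nnz}(a_j)\|a_j\|_2\le CW^{1/p}$. So Theorem 2 applies with $\kappa=CW^{1/p}$, $\lambda=1$ and $N=O(W)$. With $\delta/2$ in place of $\delta$, each application costs $O(W^{1+\delta})$.

For a large enough constant $C$, Lemma 6 gives $\|Sx-u\|_\infty\le\|Sx-u\|_p\le\varepsilon$ and $L(u)\le\mathrm{OPT}_R+\xi$. ∎

## Appendix B. Fast Approximations for Standard Losses and Constraints

### B.1 Approximate Reconciliation under $\ell_p$ Losses

*Proof of Theorem 3.* Subtract the bottom-up forecast from $\hat y$. The result $r$ vanishes on path rows, and we may assume $r\ne0$. Let $x^\circ$ attain $\mathrm{OPT}=\min_x\|Sx-r\|_p$.

The identity block gives $\|x\|_p\le\|Sx-r\|_p$ for every $x$. The operator norm of $S$ on $\ell_p$ is at most $n$, so
$$\|r\|_p/(n+1)\le\mathrm{OPT}\le\|r\|_p.$$
By trying $O(\log n)$ values and keeping the best output, we may assume that we know $T\in[\mathrm{OPT},2\,\mathrm{OPT}]$.

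**Case $2\le p<\infty$.** Take $\mu_j=1$, so that $Q=n+m$, and scale $r$ so that $T=Q^{1/p}$. Then $\sum_j\varphi(x^\circ_j)\le Q$. Apply Lemma 6 with
$$L(u)=\|u-r\|_p^p,\qquad \xi=(\varepsilon T/4)^p,\qquad \Gamma=\max(\xi,\|r\|_p^p),\qquad \eta=C/\varepsilon.$$
This $\Gamma$ is valid for every guess of $T$, by considering $x=0$. For the right guess, the output has $\|Sx-r\|_p\le\mathrm{OPT}+\varepsilon T/2$.

Theorem 2 applies with $\kappa=\eta\sqrt D$, $\lambda=D$ and $N=O(nD)$. Since $D\le n$, halving $\delta$ gives the stated time.

**Case $p=\infty$.** For a trial value $T$, apply Theorem 1 with $L(u)=\sum_i(|u_i-r_i|-T)_+$, radii $T$, both tolerances $\varepsilon T/4$, and $\Gamma=n\|r\|_\infty$. If $T\ge\mathrm{OPT}$, the output has error at most $(1+\varepsilon/2)T$. Binary search over a geometric grid of ratio $1+\varepsilon/4$ finishes this case.

**Case $1<p<2$.** Let $f(x)=\|Sx-r\|_p^p$ and $f^\circ=f(x^\circ)$. Starting from zero, repeatedly minimize $f$ along a uniformly random coordinate. Hölder continuity of the derivative gives
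$$f(x+te_j)\le f(x)+t\,\partial_jf(x)+2D|t|^p.$$
Also $\|x^\circ-x\|_p^p\le4f(x)$. Test the steps $t=a(x_j^\circ-x_j)$, where $a^{p-1}=\varepsilon/(32D)$. By convexity, the decreases available along the $m$ coordinates sum to at least
$$a(f(x)-f^\circ)-8Da^pf(x).$$
While $f(x)\ge(1+\varepsilon)f^\circ$, this is at least $a(f(x)-f^\circ)/2$. So the expected gap contracts by a factor $1-a/(2m)$ per step, and $\tilde O(m/a)$ steps suffice with high probability. Each line search takes $\tilde O(D)$ time to inverse polynomial accuracy.

**Case $p=1$.** Theorem 1 of [10] solves a box-simplex game with matrix $X$ to additive error $\varepsilon'$ in time $\tilde O(\operatorname{nnz}(X)\|X\|_{1\to1}/\varepsilon')$. In particular, it minimizes $\|Xw-r\|_1$ over the probability simplex. Take $X=T[\,S,\,-S,\,0\,]$ and $\varepsilon'=\varepsilon T/2$, and note that $\|X\|_{1\to1}\le TD$. ∎

### B.2 Capacity Limits and Linear Inequalities

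*Proof of Corollary 1.* Apply Theorem 1 to $A$ with $L(u)=\sum_i(u_i-b_i)_+$, centre $0$ and radii $R$. Then $\mathrm{OPT}_R=0$. Set both tolerances, and $\Gamma$, equal to $\varepsilon/2$. ∎

To recover Sherman's bound, let $R=1$ and let $M$ be the largest row $\ell_1$ norm. Replace $x_j$ by a balanced binary tree of copies, with one leaf for each nonzero of column $j$. Require each copy to equal its parent, and the root to lie in $[-1,1]$. Multiply these new constraints by $M$.

The new system has $O(\operatorname{nnz}(A))$ nonzeros and column norms $O(M)$. Solve it with error $\varepsilon'$, and clip the roots to $[-1,1]$. Each leaf is within $\tilde O(\varepsilon'/M)$ of its clipped root, so the clipped roots violate each original row by $\tilde O(\varepsilon')$.

### B.3 Integer Forecasts

*Proof of Corollary 2.* Apply Theorem 1 with $\varepsilon=\sqrt D$, so that $W\le n+\operatorname{nnz}(S)(1+R)$. Round $x$ to multiples of $2^{-k}$, where $k=\lceil\log_2n\rceil$. This moves each series by at most $1$.

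We use Theorem 1.1 of [25]. Given at most $n$ vectors of Euclidean norm at most one in $\mathbb R^n$, the self-balancing walk finds signs whose signed sum has $\ell_\infty$ norm $O(\log n)$. It succeeds with high probability, in time linear in the size of its input.

Following [26], for $i=k,\dots,1$, apply this to the vectors $s_j/\sqrt D$ for which $x_j$ is an odd multiple of $2^{-i}$. Add $\pm2^{-i}$ to these coordinates according to the signs. The final vector is integral, and each series has moved by at most $1+\sum_i2^{-i}\,O(\sqrt D\log n)=O(\sqrt D\log n)$. ∎
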